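\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A direct proof of the dual representations\\
for multiple stopping problems in finite discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bender, Schoenmakers and Zhang established two martingale dual representations for
multiple stopping with finitely many dates and rights. One covers every adapted integrable
cashflow. The other needs only one Doob decomposition per right and covers
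additive-multiplicative cashflows, with adapted volume constraints and random refraction
periods between exercises. We prove each of them by a short backward induction which
uses nothing beyond optional sampling. The induction shows that the pathwise maximum is
adapted and is attained by stopping times, and this forces it to equal the value. The
Bellman principle is a consequence of the argument and not an input, and the constrained
theorem is proved without the general one. In the constrained theorem the rewards need
only be integrable, and the multiplicative factors bounded and nonnegative.
\end{abstract}

\section{Introduction}

Simulating an exercise rule for an American option gives a lower bound on its price.
Upper bounds come from the duality of \citet{Rogers} and \citet{HK}, which has a precursor
in \citet{DK}: one subtracts a martingale from the payoff and maximizes along each path.
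For the Doob martingale of the Snell envelope this maximum equals the price almost surely.
\citet{AB} built a widely used algorithm on this fact.

Contracts with several rights, such as swing options, were first dualized by \citet{MH},
who represented the value of one additional right. \citet{AH} and \citet{BenderVol} added
volume constraints to that approach. \citet{Sch} represented the price itself by
martingales alone, and \citet{BenderCont} did so in continuous time with a constant
refraction period. \citet*{BSZ}, cited below as BSZ with the numbering of the 2011 arXiv
version, then proved two theorems in discrete time. Their Theorem~3 treats an arbitrary
cashflow in the sense of \citet{KQR} and uses one martingale for each exercise history.
Their Theorem~11 treats volume constraints and random refraction periods together and uses
one Doob decomposition for each right.

The proof of Theorem~11 in BSZ passes through six steps:
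\begin{enumerate}
\item[(a)] a reduction principle for history dependent Snell envelopes (Proposition~1,
whose proof is only indicated);
\item[(b)] the general representation (Theorem~3), which rests on (a);
\item[(c)] a payoff $-N$ for violating the constraints, and the limit $N\to\infty$;
\item[(d)] an interchange of essential supremum and conditional expectation (equation~(9));
\item[(e)] formulas linking two families of Snell envelopes (Proposition~10);
\item[(f)] the Doob decomposition of the value across a refraction period (Proposition~12).
\end{enumerate}
The shortest alternative known to us is the information relaxation duality of \citet{BSS},
which \citet{CH} applied to multiple stopping; see also \citet{GHW}. (We did not have the
text of \citet{CH} at hand and compare with the method only.) This method obtains (b) from
a Bellman equation. To reach Theorem~11 from there, one still has to express the value
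during a random refraction period through the envelopes of the theorem and to sum its
martingale increments, which is the work of (e) and (f).

The aim of this note is a proof with none of the six steps and with no Bellman equation as
an input. We sort the exercise schedules by the number of rights used today, and jump to
the next date at which exercise is allowed. By induction, the pathwise maximum from that
date on is the value at that date, and the martingale terms replace this value by its
conditional expectation. Today's pathwise maximum is therefore known today and is attained
without foresight. Optional sampling then identifies it as today's value. No property of
Snell envelopes is used except that they are adapted and integrable.

The ingredients have precedents. A recursion for the pathwise maximum appears in
\citet{BMS} and in Proposition~13 of BSZ, where it is a computational tool derived after
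the duality. Backward cancellation of Doob increments is used by
\citet[Theorem~3.1]{BSchZ} for the solution of a given dynamic programming equation; see
also \citet{BGS}. That an adapted pathwise maximum equals the value is due to
\citet[Theorem~10]{SZH} for one right, and \citet[Theorem~3.10]{LSSS} have a version for
additive multiple stopping. That a nonanticipating maximizer closes the duality gap is the
complementary slackness of \citet{BSS}. For optimal switching, \citet{YW} construct such a
maximizer from iterated single stopping problems. Our contribution is to carry adaptedness
and attainment through one induction, so that the recursion alone proves the theorems of
BSZ.

Section~\ref{sec:general} contains the optional sampling argument and the proof of their
Theorem~3. Section~\ref{sec:generic} proves their Theorem~11, without using Theorem~3, and
reads off their dynamic program and their bound in terms of approximate Snell envelopes
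(Theorem~14). In Theorem~11 no refraction term may be attached to the first exercise.
BSZ follow this convention elsewhere but do not print it in that statement, and
Section~\ref{sec:example} shows that it is necessary.

\section{Multiple stopping with a general cashflow}\label{sec:general}

The dates are $0,\dots,T$ together with a final date $\partial:=T+1$, at which all unused
rights are exercised. We fix a filtration $(\cF_r)_{0\le r\le\partial}$ and a number
$L\ge1$ of rights, and write $\E_r=\E[\,\cdot\mid\cF_r]$. A \emph{chain} is a nondecreasing,
possibly empty, tuple of at most $L$ dates. We write $|h|$ for the length of a chain $h$,
$(h,j)$ for concatenation, and $r^{(n)}$ for $n$ copies of the date $r$. If $J$ is a
possibly random set of chains of equal length, a \emph{policy} in $J$ is a tuple of stopping
times which belongs to $J$ almost surely.

There are only finitely many dates and chains. Once versions are fixed, the identities
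below therefore hold simultaneously outside one null set, and we may evaluate them at
random dates and chains.

\begin{proposition}\label{prop:criterion}
Let $J$ be a measurable random set of chains $r\le j_1\le\dots\le j_m$ which contains
$\partial^{(m)}$. Given integrable random variables $X(j)$ and martingales
$(N^{j_1,\dots,j_{p-1}}_t)_{t\ge j_{p-1}}$, where $j_0:=r$, put
\begin{gather*}
F(j)=X(j)+\sum_{p=1}^m\Bigl(N^{j_1,\dots,j_{p-1}}_{j_{p-1}}-N^{j_1,\dots,j_{p-1}}_{j_p}\Bigr),\\
\theta=\max_{j\in J}F(j),\qquad
Y=\esssup_{\tau\text{ policy in }J}\E_rX(\tau).
\end{gather*}
\textbf{(i)} We have $Y\le\E_r\theta$.

\noindent
\textbf{(ii)} If $\theta$ is $\cF_r$-measurable and $\theta=F(\tau^*)$ for a policy $\tau^*$
in $J$, then $Y=\theta=\E_rX(\tau^*)$.
\end{proposition}

\begin{proof}
Let $\tau$ be a policy in $J$. For $h=(j_1,\dots,j_{p-1})$ and $s=j_{p-1}$, the event
$B=\{(\tau_1,\dots,\tau_{p-1})=h\}$ lies in $\cF_s$, and $\tau_p\ge s$ on $B$. Optional
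sampling gives $\E_s[\1_B(N^h_s-N^h_{\tau_p\vee s})]=0$. Applying $\E_r$ and summing over $h$
and $p$, we get
\[
\E_rX(\tau)=\E_rF(\tau)\le\E_r\theta .
\]
This is (i). In (ii) the right side equals $\theta$, and equality holds for $\tau=\tau^*$.
\end{proof}

Maximizing policies will be built by the following concatenation.

\begin{remark}\label{rem:paste}
Let $\nu$ be $\cF_r$-measurable with values in $\{0,\dots,m\}$. For each $n$ let
$\sigma_n>r$ be a stopping time, and for each value $t$ of $\sigma_n$ let $\tau^{n,t}$ be an
$(m-n)$-tuple of stopping times $\ge t$. Then $(r^{(\nu)},\tau^{\nu,\sigma_\nu})$ is a tuple
of stopping times. Indeed, its $p$th entry is at least $r$, and for $u\ge r$ the event that
this entry is at most $u$ is
\[
\{\nu\ge p\}\cup\bigcup_{n<p}\ \bigcup_{t\le u}
\{\nu=n,\ \sigma_n=t,\ \tau^{n,t}_{p-n}\le u\}\in\cF_u .
\]
\end{remark}

A \emph{cashflow} assigns to each chain $j$ of length $L$ an integrable
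$\cF_{j_L}$-measurable random variable $X_j$. For a chain $h$ with no entry after $r$, let
$J^h_r$ be the set of chains of length $L-|h|$ with no entry before $r$, and define
\[
Y^{*h}_r=\esssup_{\tau\text{ policy in }J^h_r}\E_rX_{(h,\tau)} .
\]
The value of the multiple stopping problem at time $i$ is $Y^*_i:=Y^{*\varnothing}_i$. Since
$|Y^{*h}_r|\le\E_r\max_j|X_j|$, each $Y^{*h}$ is integrable. A \emph{Doob martingale} of
$Y^{*h}$ is a martingale with increments $Y^{*h}_{r+1}-\E_rY^{*h}_{r+1}$.

\begin{theorem}[\textbf{General dual representation}; BSZ, Theorem~3]\label{thm:general}
Let $0\le i\le\partial$ and $j_0:=i$. For $1\le k\le L$ and $i\le j_1\le\dots\le j_{k-1}$ let
$(M^{j_1,\dots,j_{k-1}}_r)_{r\ge j_{k-1}}$ be a martingale, and put
\[
\theta_i=\max_{i\le j_1\le\dots\le j_L\le\partial}\Bigl(X_{j_1,\dots,j_L}
+\sum_{k=1}^L\bigl(M^{j_1,\dots,j_{k-1}}_{j_{k-1}}-M^{j_1,\dots,j_{k-1}}_{j_k}\bigr)\Bigr).
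\]
\textbf{(i)} We have $Y^*_i\le\E_i\theta_i$.

\noindent
\textbf{(ii)} If each $M^h$ is a Doob martingale of $Y^{*h}$, then $Y^*_i=\theta_i$ almost
surely.
\end{theorem}

\begin{proof}
\textbf{(i)} is Proposition~\ref{prop:criterion}(i).

\textbf{(ii)} For $h=(j_1,\dots,j_{k-1})$ with entries in $[i,r]$ and
$j=(j_k,\dots,j_L)\in J^h_r$, let
\[
F^h_r(j)=X_{(h,j)}+M^h_r-M^h_{j_k}
+\sum_{p=k+1}^L\bigl(M^{j_1,\dots,j_{p-1}}_{j_{p-1}}-M^{j_1,\dots,j_{p-1}}_{j_p}\bigr).
\]
If $|h|=L$, put $F^h_r(\varnothing)=X_h=Y^{*h}_r$ and $M^h=0$. We show for
$r=\partial,\dots,i$ and all $h$ that \emph{the maximum of $F^h_r$ over $J^h_r$ equals
$Y^{*h}_r$ and is attained by a policy}. The case $r=i$, $h=\varnothing$ is the theorem.

For $r=\partial$ there is a single chain and the martingale terms vanish. For $r<\partial$
the elements of $J^h_r$ are the chains $j=(r^{(n)},j')$ with $0\le n\le L-|h|$ and
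$j'\in J^g_{r+1}$, where $g=(h,r^{(n)})$. The first $n$ martingale differences are zero, so
\[
F^h_r(j)=F^g_{r+1}(j')+M^g_r-M^g_{r+1}
=\E_rY^{*g}_{r+1}+\bigl(F^g_{r+1}(j')-Y^{*g}_{r+1}\bigr).
\]
By induction the last bracket has maximum zero over $j'$, attained by a policy $\tau^n$.
Hence $\max_jF^h_r(j)=\max_n\E_rY^{*(h,r^{(n)})}_{r+1}$. This maximum and the least
maximizing index $\nu$ are $\cF_r$-measurable. The maximum is attained at
$(r^{(\nu)},\tau^\nu)$, which is a policy by Remark~\ref{rem:paste}. By
Proposition~\ref{prop:criterion}(ii) it equals $Y^{*h}_r$.
\end{proof}

\section{Additive-multiplicative cashflows under constraints}\label{sec:generic}

We now take the following data:
\begin{itemize}
\item integrable adapted rewards $U^1,\dots,U^L$;
\item bounded nonnegative adapted factors $V^1,\dots,V^{L-1}$, and $V^L:=1$;
\item an adapted volume constraint $v$ with values in $\{1,\dots,L\}$ and $v_\partial=L$;
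\item for each $r\le T$ a stopping time $\rho^r$ with values in $\{r+1,\dots,\partial\}$,
which ends the refraction period after an exercise at $r$, and $\rho^\partial:=\partial$.
\end{itemize}
BSZ also assume that the factors are strictly positive and that the cashflow is bounded
below. We need neither assumption.

For $1\le k\le L$ let $J^k_r$ be the random set of chains $r\le j_k\le\dots\le j_L$ in which
each date $t$ occurs at most $v_t$ times and, for $k<p\le L$, either $j_p=j_{p-1}$ or
$j_p\ge\rho^{j_{p-1}}$. It contains $(\partial,\dots,\partial)$. The rights $k,\dots,L$ have
the integrable value process
\begin{equation}\label{eq:value}
Y^{*k}_r=\esssup_{\tau\text{ policy in }J^k_r}
\E_r\sum_{p=k}^LU^p_{\tau_p}\prod_{l=k}^{p-1}V^l_{\tau_l},
\end{equation}
and $Y^{*1}_i$ is the value of the whole contract. Our superscript $k$ is the number of the
next right; BSZ use the number $L-k+1$ of remaining rights. We put
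$J^{L+1}_r=\{\varnothing\}$ and $Y^{*\,L+1}=0$.

\subsection{Representation in terms of Doob decompositions}

Let $M^1,\dots,M^L$ be martingales and $A^1,\dots,A^L$ integrable adapted processes. For a
chain $r\le j_k\le\dots\le j_L$, with $j_{k-1}:=r$, define
\begin{multline}\label{eq:F}
F^k_r(j)=\sum_{p=k}^L\Bigl(\prod_{l=k}^{p-1}V^l_{j_l}\Bigr)
\Bigl(U^p_{j_p}+M^p_{j_{p-1}}-M^p_{j_p}\\
+\1_{\{p>k\}}\bigl(\E_{j_p}A^p_{\rho^{j_{p-1}}}-\E_{j_{p-1}}A^p_{\rho^{j_{p-1}}}\bigr)\Bigr),
\end{multline}
and let $F^{L+1}_r(\varnothing)=0$. We call the expression added to $U^p_{j_p}$ the
\emph{correction} of right $p$. It is zero when $j_p=j_{p-1}$. The indicator records that
no refraction period precedes the first exercise; see Section~\ref{sec:example}.

The \emph{Doob decomposition} of an integrable adapted process is $Y=Y_0+M-A$, with $M$ a
martingale, $A$ predictable and $M_0=A_0=0$.

\begin{theorem}[\textbf{Constrained dual representation}; BSZ, Theorem~11]\label{thm:main}
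Let $0\le i\le\partial$.

\noindent
\textbf{(i)} For all martingales $M^k$ and integrable adapted processes $A^k$,
\[
Y^{*1}_i\le\E_i\max_{j\in J^1_i}F^1_i(j).
\]
\textbf{(ii)} If $M^k,A^k$ come from the Doob decomposition of $Y^{*k}$ for each $k$, then
\[
Y^{*1}_i=\max_{j\in J^1_i}F^1_i(j)\qquad\text{almost surely.}
\]
\end{theorem}

The proof rests on one algebraic identity. Suppose that the $n$ rights $k,\dots,k+n-1$ are
used at date $r$. The next date at which exercise is allowed is
\[
\sigma_n=r+1\quad\text{if }n=0,\qquad\qquad\sigma_n=\rho^r\quad\text{if }n\ge1 .
\]
For $r\le T$ the definition of $J^k_r$ thus reads
\begin{equation}\label{eq:split}
J^k_r=\bigl\{(r^{(n)},j'):\ 0\le n\le v_r\wedge(L-k+1),\ j'\in J^{k+n}_{\sigma_n}\bigr\}.
\end{equation}
For integrable adapted processes $Y^1,\dots,Y^L$ and $Y^{L+1}=0$, put
\begin{equation}\label{eq:Q}
D^{k,n}_r=\prod_{l=k}^{k+n-1}V^l_r,\qquad
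Q^{k,n}_r=\sum_{p=k}^{k+n-1}U^p_r\prod_{l=k}^{p-1}V^l_r+D^{k,n}_r\,\E_rY^{k+n}_{\sigma_n}.
\end{equation}
Both are $\cF_r$-measurable. Empty sums are $0$ and empty products are $1$.

\begin{proposition}\label{prop:identity}
Let $F$ be formed from the Doob decompositions of arbitrary integrable adapted processes
$Y^1,\dots,Y^L$. If $j=(r^{(n)},j')\in J^k_r$ has exactly $n$ entries equal to $r$, then
\begin{equation}\label{eq:identity}
F^k_r(j)=Q^{k,n}_r+D^{k,n}_r\bigl(F^{k+n}_{\sigma_n}(j')-Y^{k+n}_{\sigma_n}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The first $n$ corrections vanish, so the first $n$ terms of \eqref{eq:F} give the sum in
\eqref{eq:Q}. This settles the case $j'=\varnothing$. Otherwise write $m=k+n$,
$\sigma=\sigma_n$ and $t=j_m\ge\sigma$. The remaining terms of \eqref{eq:F} are $D^{k,n}_r$
times those of $F^m_\sigma(j')$, except that the correction of right $m$ is
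\[
M^m_r-M^m_t+A^m_\sigma-\E_rA^m_\sigma\qquad\text{in place of}\qquad M^m_\sigma-M^m_t .
\]
For $n\ge1$ this holds because $\E_tA^m_\sigma=A^m_\sigma$ on $\{\sigma\le t\}$, and for
$n=0$ because $A^m_{r+1}=\E_rA^m_{r+1}$. As $M^m_r=\E_rM^m_\sigma$, the two corrections
differ by
\[
\E_r(M^m_\sigma-A^m_\sigma)-(M^m_\sigma-A^m_\sigma)=\E_rY^m_\sigma-Y^m_\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} Each $F^k_r$ has the form required in Proposition~\ref{prop:criterion}. The
martingale for right $k$ is $M^k$, and the one for right $p>k$ is
\[
\Bigl(\prod_{l=k}^{p-1}V^l_{j_l}\Bigr)\bigl(M^p_t-\E_tA^p_{\rho^{j_{p-1}}}\bigr),
\qquad t\ge j_{p-1},
\]
where the product is bounded and $\cF_{j_{p-1}}$-measurable. Now apply
Proposition~\ref{prop:criterion}(i).

\textbf{(ii)} Take $Y^k=Y^{*k}$ in \eqref{eq:Q}. We show for $r=\partial,\dots,0$ and all $k$
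that \emph{the maximum of $F^k_r$ over $J^k_r$ equals $Y^{*k}_r$ and is attained by a policy
$\tau^{k,r}$}. For $k=L+1$ this is our convention. For $r=\partial$ there is a single chain
and all corrections vanish.

Let $r\le T$ and $k\le L$, and assume the claim at all later dates. Since $\sigma_n>r$, the
bracket in \eqref{eq:identity} has maximum zero over $j'\in J^{k+n}_{\sigma_n}$, attained at
$\tau^{k+n,\sigma_n}$. As $D^{k,n}_r\ge0$, \eqref{eq:split} gives
\begin{equation}\label{eq:max}
\max_{j\in J^k_r}F^k_r(j)=\max_{0\le n\le v_r\wedge(L-k+1)}Q^{k,n}_r .
\end{equation}
The right side and its least maximizing index $\nu$ are $\cF_r$-measurable. The left side is
attained at $\tau^{k,r}:=(r^{(\nu)},\tau^{k+\nu,\sigma_\nu})$, which is a policy in $J^k_r$ by
\eqref{eq:split} and Remark~\ref{rem:paste}. By Proposition~\ref{prop:criterion}(ii), both
sides equal $Y^{*k}_r$.
\end{proof}

The last line of the proof also yields the Bellman principle, and
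Proposition~\ref{prop:criterion}(ii) shows that the policies $\tau^{k,r}$ are optimal.

\begin{corollary}[\textbf{Bellman principle}; BSZ, Proposition~9]\label{cor:bellman}
The supremum in \eqref{eq:value} is attained. For $r\le T$ and $k\le L$, with $Q$ formed from
$Y^*$, we have $Y^{*k}_r=\max_{0\le n\le v_r\wedge(L-k+1)}Q^{k,n}_r$.
\end{corollary}

\subsection{Representation in terms of approximate Snell envelopes}

Proposition~\ref{prop:identity} does not require $Y^k$ to be the value process. Iterating it
therefore gives the second constrained representation of BSZ.

\begin{theorem}[BSZ, Theorem~14]\label{thm:snell}
Let $0\le i\le\partial$, let $Y^1,\dots,Y^L$ be integrable and adapted, and define $Q$ by
\eqref{eq:Q}. With $j_0:=-1$, $\rho^{-1}:=i$ and $P_k=\prod_{l=1}^{k-1}V^l_{j_l}$,
\begin{multline*}
Y^{*1}_i-Y^1_i\le\E_i\max_{j\in J^1_i}\sum_{k:\,j_k>j_{k-1}}P_k
\Biggl(\sum_{r=\rho^{j_{k-1}}}^{j_k-1}\bigl(\E_rY^k_{r+1}-Y^k_r\bigr)\\
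+\max_{1\le n\le v_{j_k}\wedge(L-k+1)}Q^{k,n}_{j_k}-Y^k_{j_k}\Biggr).
\end{multline*}
The right side is zero if $Y^k=Y^{*k}$ for all $k$.
\end{theorem}

\begin{proof}
Form $F$ from the Doob decompositions of the $Y^k$. Fix $j\in J^1_i$ and evaluate each $F^k$
at $(j_k,\dots,j_L)$. Then \eqref{eq:identity} becomes
\[
P_k(F^k_r-Y^k_r)=P_k(Q^{k,n}_r-Y^k_r)+P_{k+n}\bigl(F^{k+n}_{\sigma_n}-Y^{k+n}_{\sigma_n}\bigr).
\]
Start from $(k,r)=(1,i)$ and repeat until no right is left. The indices $k\le L$ visited are
those with $j_k>j_{k-1}$. For each of them we pass through $r=\rho^{j_{k-1}},\dots,j_k-1$ with
$n=0$, where $Q^{k,0}_r=\E_rY^k_{r+1}$, and then through $r=j_k$ with some
$1\le n\le v_{j_k}\wedge(L-k+1)$. So $F^1_i(j)-Y^1_i$ is at most the sum in the statement, and
Theorem~\ref{thm:main}(i) gives the inequality.

If $Y=Y^*$, the terms at dates up to $T$ are nonpositive by Corollary~\ref{cor:bellman}, and
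$Q^{k,n}_\partial=Y^{*k}_\partial$ for all $n\ge1$. The right side is then at most zero, while
the left side is zero.
\end{proof}

\section{An example concerning the first exercise}\label{sec:example}

Theorem~11 of BSZ is printed with $j_0=i$ and without the indicator in \eqref{eq:F}. Its
first summand therefore contains
\begin{equation}\label{eq:extra}
\E_{j_1}A^1_{\rho^{j_0}}-\E_iA^1_{\rho^{j_0}} .
\end{equation}
Under the convention $\rho^{j_0}:=i$ this term is zero, and the statement is exactly
Theorem~\ref{thm:main}. BSZ state this convention in their Theorem~14, and they omit the
term from the pathwise maximum that they compute in Proposition~13.

Suppose instead that $\rho^{j_0}$ is read as the refraction time $\rho^i$. Part (i) stays
true, since we may replace $M^1_t$ by the martingale $M^1_t-\E_tA^1_{\rho^i}$. Part (ii)
can fail. Take $L=T=1$, $i=0$ and $\rho^0=\partial=2$. Let $\cF_0$ be trivial and
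$\cF_1=\cF_2=\sigma(\xi)$, where $\xi$ is $0$ or $2$ with equal probabilities. Listing values
at the dates $0,1,2$, let $U^1=(0,\xi,0)$. Then
\[
Y^{*1}=(1,\xi,0),\qquad M^1=(0,\xi-1,\xi-1),\qquad A^1=(0,0,\xi).
\]
Thus $F^1_0=(0,1,1-\xi)$, whose maximum is $1=Y^{*1}_0$. Adding \eqref{eq:extra} with
$\rho^{j_0}=2$ gives $(0,\xi,0)$, whose maximum $\xi$ is never equal to $1$.

\begin{thebibliography}{99}\small

\bibitem[Aleksandrov and Hambly(2010)]{AH}
N.~Aleksandrov and B.~M. Hambly. A dual approach to multiple exercise option problems under
constraints. \emph{Math. Methods Oper. Res.} 71, 503--533, 2010.

\bibitem[Andersen and Broadie(2004)]{AB}
L.~Andersen and M.~Broadie. Primal-dual simulation algorithm for pricing multidimensional
American options. \emph{Management Sci.} 50, 1222--1234, 2004.

\bibitem[Balder et~al.(2013)]{BMS}
S.~Balder, A.~Mahayni and J.~Schoenmakers. Primal-dual linear Monte Carlo algorithm for
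multiple stopping: an application to flexible caps. \emph{Quant. Finance} 13, 1003--1013,
2013.

\bibitem[Bender(2011a)]{BenderVol}
C.~Bender. Dual pricing of multi-exercise options under volume constraints.
\emph{Finance Stoch.} 15, 1--26, 2011a.

\bibitem[Bender(2011b)]{BenderCont}
C.~Bender. Primal and dual pricing of multiple exercise options in continuous time.
\emph{SIAM J. Financial Math.} 2, 562--586, 2011b.

\bibitem[Bender et~al.(2018)]{BGS}
C.~Bender, C.~G\"artner and N.~Schweizer. Pathwise dynamic programming.
\emph{Math. Oper. Res.} 43, 965--995, 2018.

\bibitem[Bender et~al.(2015)Bender, Schoenmakers and Zhang]{BSZ}
C.~Bender, J.~Schoenmakers and J.~Zhang. Dual representations for general multiple stopping
problems. \emph{Math. Finance} 25, 339--370, 2015. Statements and numbers refer to
arXiv:1112.2638.

\bibitem[Bender et~al.(2017)]{BSchZ}
C.~Bender, N.~Schweizer and J.~Zhuo. A primal-dual algorithm for BSDEs.
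\emph{Math. Finance} 27, 866--901, 2017. Numbers refer to arXiv:1310.3694.

\bibitem[Brown et~al.(2010)]{BSS}
D.~B. Brown, J.~E. Smith and P.~Sun. Information relaxations and duality in stochastic
dynamic programs. \emph{Oper. Res.} 58, 785--801, 2010.

\bibitem[Chandramouli and Haugh(2012)]{CH}
S.~S. Chandramouli and M.~B. Haugh. A unified approach to multiple stopping and duality.
\emph{Oper. Res. Lett.} 40, 258--264, 2012.

\bibitem[Davis and Karatzas(1994)]{DK}
M.~H.~A. Davis and I.~Karatzas. A deterministic approach to optimal stopping. In
\emph{Probability, Statistics and Optimisation}, 455--466. Wiley, 1994.

\bibitem[Gyurk\'o et~al.(2011)]{GHW}
L.~G. Gyurk\'o, B.~M. Hambly and J.~H. Witte. Monte Carlo methods via a dual approach for
some discrete time stochastic control problems. arXiv:1112.4351, 2011.

\bibitem[Haugh and Kogan(2004)]{HK}
M.~B. Haugh and L.~Kogan. Pricing American options: a duality approach.
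\emph{Oper. Res.} 52, 258--270, 2004.

\bibitem[Kobylanski et~al.(2011)]{KQR}
M.~Kobylanski, M.-C. Quenez and E.~Rouy-Mironescu. Optimal multiple stopping time problem.
\emph{Ann. Appl. Probab.} 21, 1365--1399, 2011.

\bibitem[Laeven et~al.(2025)]{LSSS}
R.~J.~A. Laeven, J.~Schoenmakers, N.~Schweizer and M.~Stadje. Robust multiple stopping: a
duality approach. \emph{Math. Oper. Res.} 50, 1250--1276, 2025. Numbers refer to
arXiv:2006.01802.

\bibitem[Meinshausen and Hambly(2004)]{MH}
N.~Meinshausen and B.~M. Hambly. Monte Carlo methods for the valuation of multiple-exercise
options. \emph{Math. Finance} 14, 557--583, 2004.

\bibitem[Rogers(2002)]{Rogers}
L.~C.~G. Rogers. Monte Carlo valuation of American options. \emph{Math. Finance} 12,
271--286, 2002.

\bibitem[Schoenmakers(2012)]{Sch}
J.~Schoenmakers. A pure martingale dual for multiple stopping. \emph{Finance Stoch.} 16,
319--334, 2012.

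\bibitem[Schoenmakers et~al.(2013)]{SZH}
J.~Schoenmakers, J.~Zhang and J.~Huang. Optimal dual martingales, their analysis, and
application to new algorithms for Bermudan products. \emph{SIAM J. Financial Math.} 4,
86--116, 2013. Numbers refer to arXiv:1111.6038.

\bibitem[Ye and Wong(2026)]{YW}
J.~Ye and H.~Y. Wong. Duality and DeepMartingale for high-dimensional optimal switching:
computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080, 2026.

\end{thebibliography}

\end{document}
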